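\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exmp}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\HH}{\mathscr{H}}
\newcommand{\CC}{\mathscr{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\F}{\mathbb{F}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\tr}{tr}

\title{The Vanishing Packing Density of Hermitian Rank Metric Codes with Fixed Even Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Codes of $t\times t$ Hermitian matrices over $\F_{q^2}$ behave differently according to the parity of their minimum rank distance $d$. For odd $d$ the MacWilliams Identity gives a bound that is attained, and the packing density of optimal codes stays bounded away from zero as $t$ grows. For even $d$, and codes that need not be additive, Schmidt's linear programming bound has order $q^{t(t-d+2)}$ and allows the same behaviour. We prove that it does not occur: for every fixed prime power $q$ and fixed even $d$, the largest code has $o(q^{t(t-d+2)})$ words as $t\to\infty$. The central case $d=2$ says that any set containing a fixed positive proportion of the Hermitian matrices of large order has two members whose difference has rank one. This cannot be deduced from the MacWilliams inequalities. The proof shows that the bounded-rank Fourier components of an extremal counterexample would give polynomials in Gaussian variables. It is qualitative and gives no rate of decay.
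\end{abstract}

\section{Introduction}

The first question about a class of codes is how large a code of given minimum distance can be. The standard approach is that of Delsarte \cite{Delsarte}: the MacWilliams transform of the distance distribution of any code is non-negative, and this gives a linear program. For unrestricted matrices with the rank metric the resulting bound is exact. For Hermitian matrices the transform is built from powers of $-q$, as the work of Schmidt \cite{Schmidt} and the negative-$q$ MacWilliams Identity of Friedlander \cite{Friedlander} make explicit, and the alternating signs separate odd distances from even ones.

Write $A_q(t,d)$ for the largest size of a set of $t\times t$ Hermitian matrices over $\F_{q^2}$ whose pairwise differences have rank at least $d$. Schmidt \cite{Schmidt} proved that $A_q(t,d)=q^{t(t-d+1)}$ for odd $d\le t$. For even $d$ he proved that additive codes have at most this size, and his constructions of additive codes have recently been completed by Santonastaso and Zhou \cite{SZ}. Non-additive codes of even distance can be larger \cite{Schmidt,CMP}. For them, Schmidt's linear programming bound \cite[Theorem 2]{Schmidt} reads
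\begin{equation}\label{eq:schmidt}
A_q(t,d)\le\Big(\frac1{q+1}+o(1)\Big)q^{t(t-d+2)}
\end{equation}
for fixed $q$ and $d$ as $t\to\infty$. This has the same order as the sphere packing bound. Better bounds are known when $d=t$ (see \cite{ISX}), but we know of no published improvement to the order of \eqref{eq:schmidt} for fixed $d$.

In this paper we prove that, for every fixed $q$ and fixed even $d\ge2$,
\begin{equation}\label{eq:main}
A_q(t,d)=o\big(q^{t(t-d+2)}\big)\qquad(t\to\infty).
\end{equation}
Everything follows from the case $d=2$, which says that the independence ratio of the Hermitian forms graph tends to zero. Delsarte's method cannot bring this ratio below $1/(q+1)$ (Example \ref{ex:lp}).

The case $d=2$ is also a density theorem for the quadratic pattern $\{A,A+vv^\dag\}$. Its colouring version follows from the polynomial Hales--Jewett theorem of Bergelson and Leibman \cite{BL}. Closely related density questions for binary matrices and graphs were raised by Gowers \cite{Gowers} and Alon \cite{Alon}.

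Several ideas in the proof come from elsewhere. The contrast between functions that change under restriction and functions that look random is central to the work of Khot, Minzer and Safra \cite{KMS} and of Ellis, Kindler and Lifshitz \cite{EKL}. Dinur, Mossel and Regev \cite{DMR} studied independent sets by comparison with Gaussian space. Moments indexed by self-dual subspaces appear in the work of Gross, Nezami and Walter \cite{GNW}, and vanishing contractions are the criterion for normality of Nualart and Peccati \cite{NP}. The results that we actually use are stated in Section \ref{sec:prelim}.

Section \ref{sec:slices} introduces slices, which are small copies of the Hermitian matrix space inside a large one, and defines extremal codes. Section \ref{sec:covers} constructs families of slices that cover the space evenly while removing a prescribed piece of algebraic structure. Section \ref{sec:kernels} represents the Fourier components of a code by kernels, and uses those families to show that the kernels of an extremal code carry no such structure. Section \ref{sec:moments} shows, by computing moments, that unstructured kernels give polynomials in Gaussian variables. Section \ref{sec:main} deduces \eqref{eq:main} and two further consequences.

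The argument uses ultraproducts and is not quantitative. In particular it does not decide whether $A_q(t,d)$ is exponentially smaller than the bound \eqref{eq:schmidt}. We make no claim about symmetric matrices or about the questions in \cite{Gowers,Alon}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Hermitian Matrices and Codes}

Fix a power $q$ of a prime $p$, and put
\[
\K=\F_{q^2},\qquad b=-q,\qquad V=\K^t,\qquad M=|V|=q^{2t}.
\]
Elements of $V^j$ are $t\times j$ matrices, $x^\dag$ is the conjugate transpose, and $U_j$ is the group of unitary $j\times j$ matrices. The space $\K^j$ of rows carries the standard Hermitian form. For a subspace $D\subseteq\K^j$, let $X_D$ be the set of matrices in $V^j$ with all rows in $D$.

\begin{defn}
Let $\HH_t$ be the set of $t\times t$ Hermitian matrices over $\K$. A \textbf{\textit{$d$-code}} is a subset $\CC\subseteq\HH_t$, not necessarily additive, with $\rk(A-B)\ge d$ for all distinct $A,B\in\CC$. Its \textbf{\textit{density}} is $|\CC|/q^{t^2}$. The largest density of a $2$-code is denoted by $\alpha_t$.
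\end{defn}

Most objects below depend on $t$, which tends to infinity along a sequence. Implied constants may depend on the fixed parameters but never on $t$. Averages $\E$, inner products $\langle\cdot,\cdot\rangle$ and norms $\|\cdot\|_r$ refer to uniform probability measure, and $\|\cdot\|=\|\cdot\|_2$.

We use the following elementary facts.
\begin{enumerate}
\item[(F1)] If $\Xi\in\HH_t$ has rank $j$, the solutions $x\in V^j$ of $xx^\dag=\Xi$ have rank $j$ and form one orbit $xU_j$.
\item[(F2)] If $x\in V^r$ has rank $r$ and $B\in\HH_t$ is uniform, then $Bx=y$ has probability $q^{r^2}M^{-r}$ when $x^\dag y$ is Hermitian, and probability $0$ otherwise.
\item[(F3)] The invertible matrices have density $\prod_{i=1}^t(1+b^{-i})$ in $\HH_t$, which is bounded away from zero.
\item[(F4)] A matrix $x\in V^m$ satisfies $xx^\dag=0$ exactly when its row space $L$ satisfies $L\subseteq L^\perp$. There are $O(q^{tm})$ such matrices, and all but $O(q^{t(m-1)})$ have $L=L^\perp$.
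\end{enumerate}

\subsection{Characters and the MacWilliams Transform}

Let $\omega$ be a primitive complex $p$th root of unity and let $\chi(a)=\omega^{\mathrm{Tr}_{\F_q/\F_p}(a)}$. For matrices of equal size put $x\cdot y=\mathrm{Tr}_{\K/\F_p}\tr(x^\dag y)$. This is a non-degenerate symmetric pairing, and the annihilator of $X_D$ is $X_{D^\perp}$.

Every function $f:\HH_t\to\mathbb{C}$ decomposes orthogonally as
\[
f=\sum_{j\ge0}f_j,\qquad f_j(A)=\sum_{\rk\Xi=j}\hat f(\Xi)\,\chi(\tr A\Xi).
\]
Put $f_{\le j}=f_0+\dots+f_j$. We say that $f$ has \textbf{\textit{degree}} at most $j$ if $f=f_{\le j}$. Degree is subadditive under products. When $f$ is the indicator function of a code, the numbers $\|f_j\|^2/\|f_0\|^2$ form the MacWilliams transform of its distance distribution.

Define
\[
Tf(A)=\E_{v\in V}f(A+vv^\dag).
\]
Diagonalising $\Xi$ and using $\sum_{z\in\K}\chi(z\bar z)=-q$ gives $\E_v\chi(v^\dag\Xi v)=b^{-\rk\Xi}$. Hence
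\begin{equation}\label{eq:T}
Tf=\sum_{j\ge0}b^{-j}f_j.
\end{equation}
If $f$ is the indicator function of a $2$-code $\CC$, then $Tf=1/M$ on $\CC$. Equation \eqref{eq:T} also gives, for every real function $F$,
\begin{equation}\label{eq:poincare}
\operatorname{Var}F\le\E_{A,v}|F(A)-F(A+vv^\dag)|^2.
\end{equation}

\begin{exmp}\label{ex:lp}
The function $F(A)=(1+qb^{-\rk A})/(q+1)$ is non-negative, equals $1$ at $A=0$, and vanishes on matrices of rank one. Its Fourier coefficients are non-negative. So the numbers $c_i=\sum_{\rk A=i}F(A)$ satisfy all of Delsarte's constraints on the distance distribution of a $2$-code, although $\sum_i c_i\ge q^{t^2}/(q+1)$.
\end{exmp}

\subsection{Results from Additive Combinatorics and Probability}

The \textbf{\textit{additive energy}} $\mathrm{En}(\mathscr A)$ of a set $\mathscr A\subseteq\F_p^N$ is the number of solutions of $a_1+a_2=a_3+a_4$ in $\mathscr A$. The first result combines the Balog--Szemer\'edi--Gowers theorem with Ruzsa's theorem for groups of bounded torsion; see \cite[Chapters 2 and 5]{TaoVu}.

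\begin{thm}\label{thm:bsg}
For each $\varepsilon>0$ there is $c=c(p,\varepsilon)>0$ with the following property. If $\mathscr A\subseteq\F_p^N$ is non-empty and $\mathrm{En}(\mathscr A)\ge\varepsilon|\mathscr A|^3$, then some subspace of size at most $|\mathscr A|/c$ contains at least $c|\mathscr A|$ elements of $\mathscr A$.
\end{thm}

For $F:\F_p^N\to\mathbb{C}$ put $W_F(h,\xi)=\E_xF(x+h)\overline{F(x)}\omega^{\xi\cdot x}$. The Gowers $U^3$ norm is given by $\|F\|_{U^3}^8=\E_h\sum_\xi|W_F(h,\xi)|^4$. A \textbf{\textit{quadratic phase}} is a function $\omega^Q$, where $Q$ is a polynomial of degree at most two over $\F_p$. One always has $|\langle F,\omega^Q\rangle|\le\|F\|_{U^3}$.

\begin{thm}[Green and Tao \cite{GreenTao}; Samorodnitsky \cite{Sam} for $p=2$]\label{thm:u3}
For each $\varepsilon>0$ there is $c=c(p,\varepsilon)>0$ such that, if $|F|\le1$ and $\|F\|_{U^3}\ge\varepsilon$, then $|\langle F,\omega^Q\rangle|\ge c$ for some quadratic phase $\omega^Q$.
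\end{thm}

We also use the diagram formula for centred, jointly Gaussian variables \cite[Chapter 3]{Janson}. The Wick product ${:}G_1\cdots G_s{:}$ is a polynomial of degree at most $s$ in $G_1,\dots,G_s$. The expectation of a product of Wick products is the sum, over all pairings of the variables with no pair inside a single Wick product, of the product of the covariances of the pairs. Gaussian laws are determined by their moments.

\begin{lem}\label{lem:zeroone}
Let $0<\rho<1$. For each $j\ge0$ let $g_j$ be an $L^2$ limit of polynomials of degree at most $j$ in a jointly Gaussian family, with $\|g_j\|\le\rho^j$. Then $g=\sum_jg_j$ vanishes with probability $0$ or $1$.
\end{lem}

\begin{proof}
We may take the family to consist of independent standard variables $Z_1,Z_2,\dots$. The Hermite component of $g$ of degree $n$ has norm $O(\rho^n)$. Fix $m$ and expand
\[
g=\sum_{\nu\in\mathbb{N}^m}a_\nu(Z_{m+1},Z_{m+2},\dots)\,h_\nu(Z_1,\dots,Z_m)
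\]
in orthonormal Hermite polynomials. Then $\sum_\nu\rho^{-|\nu|}|a_\nu|^2$ has finite expectation, so it is almost surely finite. By Mehler's formula, $\sum_\nu\rho^{|\nu|}|h_\nu(z)|^2$ is locally bounded on $\mathbb{C}^m$. So for almost every value of the later variables, $g$ agrees almost everywhere with an entire function of $Z_1,\dots,Z_m$. The real zero set of such a function is null or is all of $\mathbb{R}^m$. Thus the event $g=0$ is independent of $Z_1,\dots,Z_m$ for every $m$, and so is independent of itself.
\end{proof}

\section{Slices and Extremal Codes}\label{sec:slices}

\subsection{Slices and Covers}

\begin{defn}
A \textbf{\textit{$k$-pair}} is a pair $(B,w)$ with $B\in\HH_t$ and $w\in V^k$ of rank $k$. Its \textbf{\textit{slice}} is $\{B+wHw^\dag:H\in\HH_k\}$, which we identify with $\HH_k$. A \textbf{\textit{$k$-cover}} is a sequence of non-negative measures $\mu$ on $k$-pairs, one for each $t$, with total mass $1-o(1)$ and with
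\begin{equation}\label{eq:cover}
\int\E_HF(B+wHw^\dag)\,d\mu(B,w)\le\E F\qquad\text{for all }F\ge0.
\end{equation}
\end{defn}

A $2$-code restricts to a $2$-code on every slice. Restriction does not increase degree, since the frequency $\Xi$ becomes $w^\dag\Xi w$. There are two immediate ways to obtain covers.
\begin{enumerate}
\item[(C1)] If $Z\subseteq\HH_t$ has density $o(1)$, then uniform probability measure, restricted to the pairs whose slice misses $Z$, is a $k$-cover.
\item[(C2)] Suppose that each pair $(B,w)$ of a $(k+i)$-cover is given a matrix $\xi\in\K^{(k+i)\times i}$. Choose $u\in\K^{(k+i)\times k}$ of rank $k$ with $u^\dag\xi=0$. Sharing the mass of $(B,w)$ equally among the pairs $(B+wHw^\dag,wu)$ gives a $k$-cover.
\end{enumerate}

\begin{lem}\label{lem:criterion}
Let $\mathscr G$ be a set of $k$-pairs closed under all the maps $(B,w)\mapsto(B+wHw^\dag,w)$, and let $\gamma(B)$ be the proportion of $w$ with $(B,w)\in\mathscr G$. Suppose that there is a positive function $\gamma_0$ on $\HH_t$ such that
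\begin{enumerate}
\item $\gamma-\gamma_0\to0$ in probability, and $1/\gamma_0$ is bounded in probability;
\item outside a proportion $o(1)$ of all $k$-pairs, $\gamma_0$ is constant on the slice of each pair in $\mathscr G$.
\end{enumerate}
Then there is a $k$-cover supported on $\mathscr G$.
\end{lem}

\begin{proof}
Relative to uniform measure, give a pair in $\mathscr G$ the weight $1/\max\gamma$, where the maximum is over its slice. The weight is invariant under the maps in the statement. So the left side of \eqref{eq:cover} equals $\int F(B)\,d\mu$, which is at most $\E F$.

Fix $\delta>0$. A slice has boundedly many points. Hence, outside a proportion $o(1)$ of all pairs, a pair in $\mathscr G$ has $\max\gamma\le\gamma_0(B)+\delta$. The total mass is therefore at least $\E[\gamma_0/(\gamma_0+\delta)]-o(1)$. Now let $\delta\to0$.
\end{proof}

\subsection{Extremal Codes}

For the indicator function $f$ of a code, put
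\[
\mathcal E(f)=\sum_{j\ge0}2^{-j}\|f_j\|^2=\sum_{l\ge0}2^{-l-1}\|f_{\le l}\|^2.
\]
A code of density $\alpha$ has $\alpha^2\le\mathcal E(f)\le\alpha$. Let $\mathcal E_t$ be the maximum of $\mathcal E$ over the $2$-codes in $\HH_t$, and let $\mathcal E_*=\limsup_t\mathcal E_t$. Our aim is to prove that $\mathcal E_*=0$.

\begin{defn}
A sequence of $2$-codes, with $t\to\infty$, is \textbf{\textit{extremal}} if $\mathcal E(f)\to\mathcal E_*$.
\end{defn}

Subsequences and translates of an extremal sequence are extremal.

\begin{lem}\label{lem:extremal}
Let $f$ be the indicator functions of an extremal sequence, let $j\ge1$, and let $h=h_j$ satisfy $\|h\|=O(1)$. Suppose that for every $k$ there is a $k$-cover on all of whose slices $h$ has degree less than $j$. Then $\langle f,h\rangle\to0$.
\end{lem}

\begin{proof}
If $g$ has degree at most $l$ on a slice, then on that slice the part of $f$ of degree at most $l$ has squared norm at least $2\operatorname{Re}\langle f,g\rangle-\|g\|^2$. Integrate this expression over the cover. The resulting measure on $\HH_t$ lies below uniform measure and has mass $1-o(1)$. So, if $\|g\|=O(1)$, the integral is at least $2\operatorname{Re}\langle f,g\rangle-\|g\|^2-o(1)$, now computed on $\HH_t$.

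Take $g=f_{\le l}$ for $l\ne j-1$. For $l=j-1$ take $g=f_{\le l}+\langle f,h\rangle h/C$, where $C$ is a positive constant with $\|h\|^2\le C$. Summing with the weights $2^{-l-1}$ gives
\[
\mathcal E_k\ge\mathcal E(f)+2^{-j}|\langle f,h\rangle|^2/C-o(1).
\]
Let $t\to\infty$ and then $k\to\infty$.
\end{proof}

\section{Two Constructions of Covers}\label{sec:covers}

\subsection{Covers Adapted to a Linear Relation}

Fix $i\ge1$. Let $\mathscr L\subseteq V^i\times V^i$ be an $\F_p$-subspace of size $M^i$. Define
\[
\Phi_B:\mathscr L\to V^i,\qquad\Phi_B(x,y)=y-Bx,\qquad n(B)=\dim_{\F_p}\ker\Phi_B.
\]
Adding $vv^\dag$ to $B$ changes $n(B)$ by $O(1)$, so $n$ has bounded variance by \eqref{eq:poincare}. Along a subsequence, either $\E n$ is bounded or $n\to\infty$ in probability.

\begin{defn}
A $k$-pair $(B,w)$ is \textbf{\textit{adapted}} to $\mathscr L$ if, for every $\zeta\in\K^{k\times i}$, the equation $\Phi_B(x,y)=w\zeta$ has a solution and all its solutions satisfy $w^\dag x=0$.
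\end{defn}

\begin{prop}\label{prop:linear}
If $\E n$ is bounded then, along a subsequence, there is for every $k$ a $k$-cover by pairs adapted to $\mathscr L$.
\end{prop}

\begin{proof}
\emph{Step 1: a family of bilinear forms.} Let $V_B^0$ consist of the $u\in V$ such that $uc\in\operatorname{im}\Phi_B$ for every row $c\in\K^i$, and $u^\dag x=0$ for every $(x,y)\in\ker\Phi_B$. This subspace has codimension $O(n(B))$. For $u,u'\in V_B^0$ define an $\F_p$-linear endomorphism $R_B(u,u')$ of $\K^i$ by
\[
R_B(u,u')(c)=u^\dag x,\qquad\text{where }\Phi_B(x,y)=u'c.
\]
It is well defined and is $\F_p$-bilinear in $(u,u')$. For each linear functional $\lambda$ on $\operatorname{End}_{\F_p}(\K^i)^2$ put
\[
\beta_B^\lambda(u,u')=\lambda\big(R_B(u,u'),R_B(u',u)\big).
\]
There are boundedly many $\lambda$. Exchanging the two arguments of $\lambda$ gives a functional $\lambda'$ whose form is the transpose of $\beta_B^\lambda$.

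Let $B'=B+vv^\dag$. The maps $\Phi_B$ and $\Phi_{B'}$ agree where $v^\dag x=0$. Hence $R_B$ and $R_{B'}$ agree on a subspace of $V$ of codimension $O(1+n(B)+n(B'))$. By \eqref{eq:poincare}, $\rk\beta_B^\lambda$ has bounded variance. Pass to a subsequence on which, for each $\lambda$, its mean is either bounded or tends to infinity. The functionals of the first kind form a subspace $\Lambda$, closed under $\lambda\mapsto\lambda'$. For $\lambda\notin\Lambda$ the rank tends to infinity in probability.

Let $V_B$ consist of the $u\in V_B^0$ such that
\[
\beta_B^\lambda(u,\cdot)=0\ \text{ for }\lambda\in\Lambda,\qquad
\beta_B^\lambda(u,u)=0\ \text{ whenever }\lambda+\lambda'\in\Lambda.
\]
On the subspace defined by the first set of conditions, the second set is additive in $u$. So $V_B$ is an $\F_p$-subspace whose codimension in $V$ is bounded in probability.

\emph{Step 2: counting pairs.} Let $\mathscr G$ consist of the pairs $(B,w)$ whose columns $w_a$ lie in $V_B$ and satisfy $R_B(w_a,w_l)=0$ for all $a,l$. These pairs are adapted. On $V_B^k$, the indicator function of these equations is the average, over all choices of $(\lambda_{al})_{a\le l}$, of $\omega$ raised to the power
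\[
\sum_{a\le l}\beta_B^{\lambda_{al}}(w_a,w_l).
\]
This quadratic form vanishes on $V_B^k$ if $\lambda_{al}\in\Lambda$ for all $a<l$ and $\lambda_{aa}+\lambda_{aa}'\in\Lambda$ for all $a$. Otherwise the rank of its polar form tends to infinity in probability, and its character sum tends to zero. Hence the first condition of Lemma \ref{lem:criterion} holds with
\[
\gamma_0(B)=c\,(|V_B|/|V|)^k
\]
for a constant $c>0$.

\emph{Step 3: moving within a slice.} Let $(B,w)\in\mathscr G$ and $B'=B+wHw^\dag$, so that $\Phi_{B'}(x,y)=\Phi_B(x,y)-wHw^\dag x$. Since the pair is adapted, $\Phi_{B'}$ has the same kernel as $\Phi_B$, and its image lies in that of $\Phi_B$. The images are therefore equal, and $V_{B'}^0=V_B^0$. Put
\[
V'=\{u\in V_B^0:R_B(u,w_a)=R_B(w_a,u)=0\text{ for all }a\}.
\]
Let $u\in V'$. A solution of $\Phi_B(x,y)=uc$ has $w^\dag x=0$, so it also solves $\Phi_{B'}(x,y)=uc$. Thus $R_{B'}(\cdot,u)=R_B(\cdot,u)$. A solution of $\Phi_{B'}(x,y)=u'c$ satisfies $\Phi_B(x,y)=u'c+w\zeta$ for some $\zeta$. Thus also $R_{B'}(u,\cdot)=R_B(u,\cdot)$. It follows that
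\begin{equation}\label{eq:same}
V_{B'}\cap V'=V_B\cap V'.
\end{equation}
The columns of $w$ lie in $V'$, so $(B',w)\in\mathscr G$.

Suppose that $V_B+V'\ne V_B^0$. Then some functional $\sum_a\beta_B^{\lambda_a}(\cdot,w_a)$ is non-zero on $V_B^0$ and zero on $V_B$. Being non-zero, it has some $\lambda_a\notin\Lambda$. For such a choice of $(\lambda_a)$, the probability over $w\in V_B^k$ that the functional vanishes on $V_B$ tends to zero in probability. So $V_B+V'=V_B^0$ outside a proportion $o(1)$ of all pairs. For the remaining pairs, \eqref{eq:same} gives
\[
[V_B^0:V_{B'}]\ge[V':V_B\cap V']=[V_B^0:V_B].
\]
The map $(B,w)\mapsto(B',w)$ preserves uniform measure, so we may exchange $B$ and $B'$. Outside a proportion $o(1)$ of all pairs we obtain $|V_{B'}|=|V_B|$ for every $H$. Lemma \ref{lem:criterion} now applies.
\end{proof}

\subsection{Covers Adapted to a Sparse Family of Flats}

\begin{defn}
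Regard $P=(x,y)\in V^i\times V^i$ as a $2t\times i$ matrix. It is \textbf{\textit{admissible}} if $x$ has rank $i$ and $x^\dag y$ is Hermitian. Its \textbf{\textit{flat}} is $\{B\in\HH_t:Bx=y\}$. A pair $(B,w)$ \textbf{\textit{shrinks}} $P$ if its slice misses the flat or if $\rk(w^\dag x)<i$.
\end{defn}

These notions depend only on the column space of $P$, so we also apply them to subspaces of $\K^{2t}$. A subspace of an admissible space is admissible. A pair that shrinks a non-zero subspace of an admissible space shrinks that space too.

A flat that meets a slice does so in a coset of $\{H:H\xi=0\}$, where $\xi=w^\dag x$. The annihilator of this subgroup consists of the matrices $\xi\zeta^\dag+\zeta\xi^\dag$. Consequently,
\begin{equation}\label{eq:shrink}
\text{if $(B,w)$ shrinks $P$, the indicator of the flat has degree at most $2i-2$ on the slice.}
\end{equation}

We first treat families with no additive structure.

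\begin{lem}\label{lem:poisson}
Let $\mathscr A$ be a set of admissible $2t\times i$ matrices with distinct column spaces, and suppose that $q^{i^2}|\mathscr A|/M^i\to\lambda\in(0,\infty)$. Assume that
\begin{enumerate}
\item[\textup{(S1)}] for $0<r<i$, each $r$-dimensional subspace lies in $o(M^{i-r})$ of the column spaces, uniformly;
\item[\textup{(S2)}] $\mathrm{En}(\mathscr A)=o(|\mathscr A|^3)$.
\end{enumerate}
Then for every $k$ there is a $k$-cover by pairs that shrink every member of $\mathscr A$.
\end{lem}

\begin{proof}
\emph{Step 1: typical tuples.} Fix $s$ and choose $P_a=(x_a,y_a)\in\mathscr A$, for $1\le a\le s$, uniformly and independently. For a non-zero column $c$, the vector $x_ac$ takes any given value with probability $o(1)$. For $i>1$ this follows from (S1) by summing over the $M$ values of $y_ac$. For $i=1$ it follows from (S2), since $\varepsilon M$ elements of a coset of a group of order $M$ have energy at least $\varepsilon^4M^3$. Hence $(x_1|\cdots|x_s)$ has rank $si$ with probability $1-o(1)$.

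We claim also that the matrices $[P_a,P_l]=x_a^\dag y_l-y_a^\dag x_l$, for $a<l$, are asymptotically independent and uniform in $\K^{i\times i}$. Take a non-trivial character of this list and fix all but two of the $P_a$. It is enough to prove that
\[
\E_{P,P'\in\mathscr A}\,g(P)g'(P')\,\omega^{N\cdot[P,P']}=o(1)
\]
uniformly for $|g|,|g'|\le1$, where $N$ has rank $r\ge1$. The exponent is a perfect pairing of $Pc$ and $P'c'$ in $\K^{2t\times r}$, for some $i\times r$ matrices $c,c'$ of rank $r$. If $r<i$, then by (S1) the distributions of $Pc$ and $P'c'$ have point masses $o(M^{-r})$. Parseval's identity bounds the average by $M^r\cdot o(M^{-r})$. If $r=i$, H\"older's inequality bounds the fourth power of its absolute value by
\[
\frac1{|\mathscr A|}\sum_{z\in\K^{2t\times i}}\big|\E_{P'}g'(P')\omega^{z\cdot P'}\big|^4\le\frac{M^{2i}\,\mathrm{En}(\mathscr A)}{|\mathscr A|^5}=o(1).
\]

\emph{Step 2: dependent tuples.} For $r<si$, we show that only $o(M^r)$ tuples of $s$ distinct members have columns spanning a space of dimension $r$. Choose the members one at a time. The number of members whose column space meets the span of the earlier ones in dimension $e$ is $O(M^{i-e})$. By (S1) it is $o(M^{i-e})$ when $0<e<i$. So we need only count tuples for which $e\in\{0,i\}$ at every step of every ordering.

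A minimal dependent subtuple $P_1,\dots,P_m$ of such a tuple satisfies $\sum_aP_ag_a=0$ with all $g_a\in\mathrm{GL}_i(\K)$. The column spaces are distinct, so $m\ge3$. By Cauchy--Schwarz, an equation $P_1g_1+P_2g_2+P_3g_3=z$ has at most $(|\mathscr A|\,\mathrm{En}(\mathscr A))^{1/2}=o(M^{2i})$ solutions. There are therefore $o(M^{i(m-1)})$ choices for the subtuple, and the claim follows.

\emph{Step 3: a Poisson limit.} Let $(B,w)$ be a uniform $2k$-pair. A \emph{mark} is a pair $\tau=(\xi,\zeta)$ of $2k\times i$ matrices with $\xi^\dag\zeta$ Hermitian. Say that $(x,y)\in\mathscr A$ has mark $\tau$ if
\[
w^\dag x=\xi,\qquad y-Bx=w\zeta.
\]
A member has at most one mark. Let $N_\tau$ count the members with mark $\tau$. We show that the $N_\tau$ converge jointly to independent Poisson variables of mean $\lambda q^{-4ki}$.

Fix marks $\tau_1,\dots,\tau_s$. We sum, over tuples of distinct members, the probability that each $P_a$ has mark $\tau_a$. Suppose that $(P_1|\cdots|P_s)$ has rank $r$ and $(x_1|\cdots|x_s)$ has rank $r'$. The event prescribes the values of $w$ on $r-r'$ independent vectors and, given $w$, the values of $B$ on $r'$ independent vectors. Its probability is thus $O(M^{-r})$. By Steps 1 and 2, the tuples with $r'<si$ contribute $o(1)$.

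If $r'=si$, then by (F2) the probability is $(1+o(1))q^{-4kis}q^{s^2i^2}M^{-si}$ when
\[
[P_a,P_l]=\xi_a^\dag\zeta_l-\zeta_a^\dag\xi_l\qquad\text{for all }a<l,
\]
and is zero otherwise. By Step 1, these equations hold for a proportion $q^{-i^2s(s-1)}+o(1)$ of the tuples. The sum therefore tends to $(\lambda q^{-4ki})^s$. These sums are the mixed factorial moments of the $N_\tau$, so the Poisson limit follows.

\emph{Step 4: the cover.} Let $\mathscr G$ consist of the $k$-pairs $(B,w)$ such that $w^\dag x=0$ for every member whose flat meets the slice. This set has the closure property of Lemma \ref{lem:criterion}. The number $N(B)$ of flats containing $B$ is constant on each of its slices, and has bounded mean.

In Step 3, split $w=(w'|w'')$ into halves, and split $\xi=(\xi';\xi'')$ and $\zeta$ accordingly. The members counted by $N(B)$ are those having a mark with $\zeta=0$. The pair $(B,w')$ lies in $\mathscr G$ exactly when all these members have $\xi'=0$ and no member has a mark with $\zeta=(H\xi';0)\ne0$ for some $H\in\HH_k$. The same description holds for $w''$, with the marks $\zeta=(0;H\xi'')\ne0$. These two sets of marks have equal size, and are disjoint from each other and from the marks with $\zeta=0$.

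So, given $N(B)=s$, the events $(B,w')\in\mathscr G$ and $(B,w'')\in\mathscr G$ are asymptotically independent, each with probability tending to $cq^{-2kis}$ for a constant $c>0$. Also, $w'$ and $w''$ are independent up to $o(1)$ in total variation. With $\gamma_0(B)=cq^{-2kiN(B)}$, this says that $\E(\gamma-\gamma_0)^2\to0$. Lemma \ref{lem:criterion} applies.
\end{proof}

\begin{prop}\label{prop:sparse}
Let $i\ge1$, and let $\nu$ be a probability measure on a set $\mathscr P$ of $O(M^i)$ admissible spaces of dimension $i$. Along a subsequence there are subsets $\mathscr P'\subseteq\mathscr P$, with $\nu(\mathscr P')$ bounded away from zero, such that for every $k$ there is a $k$-cover by pairs that shrink every member of $\mathscr P'$.
\end{prop}

\begin{proof}
We use induction on $i$ and pass to subsequences freely. Discard the members of mass less than $1/(2|\mathscr P|)$, which loses at most half the mass. If $o(M^i)$ members remain, their flats have total density $o(1)$ by (F2), and (C1) applies. Otherwise we may assume that the number remaining has order $M^i$. It now suffices to shrink a positive proportion of them.

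Call a space of dimension $r$, with $0<r<i$, \emph{$\varepsilon$-popular} if it lies in at least $\varepsilon M^{i-r}$ members. For fixed $\varepsilon$ there are $O(M^r)$ such spaces. Suppose that, for some $\varepsilon$ and $r$, a positive proportion of the members contain one. Choose one inside each of these members, and apply the induction hypothesis to the image of uniform measure. This settles that case.

Otherwise, let $\varepsilon$ tend to zero slowly and delete a proportion $o(1)$ of the members, so that (S1) holds. Choose a basis matrix for each member, giving a set $\mathscr A$. If (S2) holds, Lemma \ref{lem:poisson} applies. If it fails, Theorem \ref{thm:bsg} puts a positive proportion of $\mathscr A$ in a subspace whose size has order $M^i$. Changing its dimension by a bounded amount, we find a positive proportion $\mathscr A'$ of $\mathscr A$ in a coset of an $\F_p$-subspace $\mathscr L$ of size exactly $M^i$.

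Suppose first that $n(B)\to\infty$ in probability. By (F2), the expected number of $(x,y)$ in this coset with $\rk x=i$ and $Bx=y$ is at most $q^{i^2}$. If there is one such solution, there are at least $p^{n(B)-i}$. Indeed, the solutions of $Bx=y$ form a coset of $\ker\Phi_B$, on which some $i\times i$ minor of $x$ is a non-zero polynomial function of degree at most $i$ over $\F_p$. So the union of the flats of $\mathscr A'$ has density $o(1)$, and (C1) applies.

Finally, suppose that $\E n$ is bounded. Take the $(k+i)$-cover of Proposition \ref{prop:linear}. If the flats of $(x,y),(x',y')\in\mathscr A'$ both meet the slice of $(B,w)$, then $\Phi_B(x-x',y-y')=w\zeta$ for some $\zeta$. Hence $w^\dag x=w^\dag x'$. Apply (C2), taking $\xi$ to be this common value.
\end{proof}

\section{The Kernel Transform}\label{sec:kernels}

\subsection{The Kernels of a Code}

\begin{defn}
A \textbf{\textit{kernel}} of order $j$ is a function $\psi:V^j\to\mathbb{C}$. With $e_A(x)=\chi(\tr x^\dag Ax)$, put
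\[
I\psi(A)=q^{-tj}\sum_{x\in V^j}\psi(x)e_A(x),\qquad
\hat\psi(x)=q^{-tj}\sum_{y\in V^j}\psi(y)\omega^{x\cdot y}.
\]
Let $J\psi$ be defined as $I\psi$, but with the sum restricted to $x$ of rank $j$.
\end{defn}

The map $\psi\mapsto\hat\psi$ is unitary. By (F1), $I\psi$ has degree at most $j$, and
\begin{equation}\label{eq:Jnorm}
J\psi=(I\psi)_j,\qquad\|J\psi\|^2\le|U_j|\,\|\psi\|^2.
\end{equation}
A non-degenerate subspace of $\K^j$ has an orthonormal basis. So an orthogonal decomposition of $\K^j$ lets us form tensor products of kernels of lower order. Both $I$ and the Fourier transform factor over such products.

We have $e_B(x+h)=e_B(x)e_B(h)\omega^{h\cdot Bx}$. Completing the square gives, for invertible $B$,
\begin{equation}\label{eq:inversion}
I\hat\psi(B)=(-1)^{tj}I\psi(-B^{-1}).
\end{equation}

\begin{defn}
Let $f$ be the indicator function of a code. Its \textbf{\textit{$j$th kernel}} $\psi_j$ is defined by $\hat\psi_j(x)=q^{tj}\hat f(xx^\dag)/|U_j|$ for $x$ of rank $j$, and $\hat\psi_j(x)=0$ for all other $x$.
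\end{defn}

By (F1), for every kernel $\phi$ of order $j$,
\begin{equation}\label{eq:kernel}
f_j=I\hat\psi_j,\qquad\|f_j\|^2=|U_j|\,\|\psi_j\|^2,\qquad
\langle f,J\hat\phi\rangle=|U_j|\,\langle\psi_j,\phi\rangle.
\end{equation}

\subsection{Structured Kernels}

Let $D_0\subseteq\K^j$ be totally isotropic of dimension $i\ge1$. Complete a basis of $D_0$ to $i$ hyperbolic pairs, and take an orthonormal basis of their orthogonal complement. This gives coordinates $(y',y'',z)\in V^i\times V^i\times V^{j-2i}$ on $V^j$ in which $X_{D_0}$ is the $y''$-space, and
\[
e_A(y',y'',z)=\omega^{y''\cdot Ay'}e_A(z),\qquad
(x',x'',\tilde z)\cdot(y',y'',z)=x'\cdot y''+x''\cdot y'+\tilde z\cdot z.
\]

\begin{defn}
A uniformly bounded sequence of kernels of order $j$ is \textbf{\textit{structured}} if it has one of the following two forms.
\begin{enumerate}
\item[(a)] $\phi=\omega^Q\otimes\phi'$ for a fixed orthogonal decomposition of $\K^j$, where $\omega^Q$ is a quadratic phase on $V^i$ and $1\le i\le j$.
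\item[(b)] $\phi(y',y'',z)=\omega^{-G(y')\cdot y''}\phi_{y'}(z)$ for a fixed $D_0$ as above, where $G:V^i\to V^i$ is any map.
\end{enumerate}
\end{defn}

The tensor product of a structured sequence with a uniformly bounded sequence is structured.

\begin{prop}\label{prop:orth}
For an extremal sequence of codes, $\langle\psi_j,\phi\rangle\to0$ for every $j\ge1$ and every structured $\phi$ of order $j$.
\end{prop}

\begin{proof}
Suppose not. After passing to a subsequence and multiplying $\phi$ by scalars of modulus one, we have $\langle\psi_j,\phi\rangle\ge\varepsilon>0$.

\emph{Form} (a). Here $I\hat\phi=\sigma\cdot I\hat\phi'$, where
\[
\sigma(B)=M^{-i}\sum_{x,y\in V^i}\theta_B(x,y),\qquad\theta_B(x,y)=\omega^{Q(y)+x\cdot y}e_B(x).
\]
Define the $\F_p$-linear map $\Gamma$ by $Q(y+h)-Q(y)-Q(h)+Q(0)=\Gamma h\cdot y$, and let $\mathscr L=\{(\Gamma h,h):h\in V^i\}$. For invertible $B$, the kernel of $\Phi_B$ corresponds to the solutions of $B^{-1}h=\Gamma h$. For uniform $A\in\HH_t$ the expected number of solutions of $Ah=\Gamma h$ is $O(1)$, by (F2) and because $O(M^r)$ matrices $h$ have rank $r$. By (F3), $n(B)$ is bounded on a set of positive density. Its variance is bounded, so $\E n$ is bounded.

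Take the $(k+i)$-cover of Proposition \ref{prop:linear}. For a pair $(B,w)$ in it, put $s(\xi)=M^{-i}\sum_{w^\dag x=\xi}\sum_y\theta_B(x,y)$, so that
\[
\sigma(B+wHw^\dag)=\sum_\xi s(\xi)\chi(\tr\xi^\dag H\xi).
\]
Given $\zeta$, there is $h$ with $h-B\Gamma h=w\zeta$ and $w^\dag\Gamma h=0$. Direct expansion gives
\[
\theta_B(x-\Gamma h,y+h)=c_\zeta\,\omega^{w^\dag x\cdot\zeta}\,\theta_B(x,y)
\]
with $c_\zeta$ independent of $x$ and $y$. Thus $s(\xi)=c_\zeta\omega^{\xi\cdot\zeta}s(\xi)$ for every $\zeta$, so $s$ is supported on at most one $\xi$. Applying (C2) with this $\xi$ gives a $k$-cover on each of whose slices $\sigma$ is constant. On these slices $I\hat\phi$, and therefore $J\hat\phi$, has degree less than $j$. Lemma \ref{lem:extremal} and \eqref{eq:kernel} give a contradiction.

\emph{Form} (b). For $Y\subseteq V^i$ let $\phi^Y$ be $\phi$ multiplied by the indicator of $y'\in Y$. Summing first over $y''$ and then over $x''$ gives
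\begin{equation}\label{eq:flats}
I\widehat{\phi^Y}(B)=\sum_{y'\in Y}\mathbf 1\big[BG(y')=-y'\big]\,I\hat\phi_{y'}(B).
\end{equation}
Put $a(y')=\operatorname{Re}\langle\psi_j,\phi^{\{y'\}}\rangle$, so that $\sum_{y'}a(y')\ge\varepsilon$. The $y'$ of rank less than $i$ contribute $o(1)$ by Cauchy--Schwarz. If $y'$ has rank $i$ and $(G(y'),-y')$ is not admissible, its term in \eqref{eq:flats} is zero, and so $a(y')=0$ by \eqref{eq:kernel}.

Normalise the positive values $a(y')$ on the remaining $y'$ to a probability measure, and let $\nu$ be its image on the column spaces of $(G(y'),-y')$. Proposition \ref{prop:sparse} gives sets $Y$, with $\sum_{y'\in Y}a(y')$ bounded away from zero, and covers that shrink $(G(y'),-y')$ for all $y'\in Y$. By \eqref{eq:shrink}, the function \eqref{eq:flats} has degree at most $(2i-2)+(j-2i)<j$ on their slices. Lemma \ref{lem:extremal}, applied to $J\widehat{\phi^Y}$, again gives a contradiction.
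\end{proof}

\subsection{Approximation by Bounded Kernels}

\begin{prop}\label{prop:bounded}
Take any sequence of codes with density bounded away from zero. The codes can be translated so that the following statements hold, with constants $C_j$ independent of $t$ and $m$.
\begin{enumerate}
\item The invertible codewords have density bounded away from zero.
\item $\|I\psi_j-J\psi_j\|\to0$ for every $j\ge1$.
\item For $m\ge j\ge1$ there are kernels $\psi_{j,m}$ with
\[
\|\psi_{j,m}\|_\infty\le C_j^m,\qquad\|\psi_j-\psi_{j,m}\|\le C_j^mq^{-m^2/2}.
\]
\end{enumerate}
\end{prop}

\begin{proof}
Let $B$ be uniform. The $j$th kernel of the translate $\CC-B$ is
\begin{equation}\label{eq:psiB}
\psi_j^B(y)=\sum_{\rk\Xi=j}\hat f(\Xi)\chi(\tr B\Xi)\,m_\Xi(y),\qquad
m_\Xi(y)=\E_{x:\,xx^\dag=\Xi}\omega^{-x\cdot y}.
\end{equation}

We begin with the third statement. The number $m_\Xi(y)$ is a function, independent of $t$, of the orbit of the $j\times j$ matrix $x^\dag y$ under left multiplication by $U_j$. By Witt's theorem, this orbit is determined by $y^\dag\Xi y$ and the kernel of $\Xi y$. So $m_\Xi(y)$ is a fixed linear combination of the functions
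\[
\Xi\longmapsto\chi(\tr yHy^\dag\Xi)\,\mathbf 1[\Xi yc=0],\qquad H\in\HH_j,\ c\in\K^{j\times j}.
\]
Each of these is the Fourier multiplier of averaging over a coset of a subgroup of $\HH_t$. Hence $\psi_j^B(y)=(T_yf_j)(B)$, where the operator $T_y$ has norm $O(1)$ on both $L^2$ and $L^\infty$, uniformly in $y$. Put
\[
g_{j,m}=\prod_{\substack{0\le l\le m\\ l\ne j}}\frac{T-b^{-l}}{b^{-j}-b^{-l}}\,f,\qquad\psi_{j,m}^B(y)=(T_yg_{j,m})(B).
\]
Each denominator has absolute value at least $q^{-j}/2$, so $\|g_{j,m}\|_\infty\le(4q^j)^m$. By \eqref{eq:T}, $g_{j,m}-f_j$ involves only ranks greater than $m$, on which the $l$th numerator has absolute value at most $2q^{-l}$. Therefore, for a suitable $C_j$,
\begin{equation}\label{eq:mean1}
\|\psi^B_{j,m}\|_\infty\le C_j^m,\qquad\E_B\|\psi_j^B-\psi_{j,m}^B\|^2\le C_j^{2m}q^{-m^2}.
\end{equation}

For the second statement, let $x$ have rank $j$ and put $\ell(y)=\omega^{-x\cdot y}$. By M\"obius inversion, $(I-J)\ell(A)$ is a fixed linear combination of the sums
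\[
q^{-tj}\sum_{y\in X_D}\ell(y)e_A(y)
\]
over proper subspaces $D\subset\K^j$. If $D_0=D\cap D^\perp$ is non-zero, the sum vanishes: on $X_D$ the function $e_A$ is invariant under $X_{D_0}$, whereas $\ell$ is non-trivial on $X_{D_0}$. If $D$ is non-degenerate of dimension $i<j$, the sum is $q^{-t(j-i)}I\ell'(A)$ for a kernel $\ell'$ of order $i$ and modulus one, and $\|I\ell'\|=O(1)$ by (F4). Orthogonality in \eqref{eq:psiB} now gives
\begin{equation}\label{eq:mean2}
\E_B\|(I-J)\psi_j^B\|^2=O(q^{-2t}).
\end{equation}

Finally, by (F3) the density of invertible matrices in $\CC-B$ has mean at least some constant $2c>0$. It is therefore at least $c$ with probability at least $c$. Apply Markov's inequality to \eqref{eq:mean1} and \eqref{eq:mean2}, allowing failure probabilities $c2^{-j-m-2}$ and $c2^{-j-2}$ respectively. These sum to less than $c$, so a single $B$ gives all three statements after enlarging the $C_j$.
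\end{proof}

\section{Primitive Kernels and their Moments}\label{sec:moments}

\subsection{Limit Kernels and Box Norms}

Fix a non-principal ultrafilter on the sequence of values of $t$. Let $\mathbf X_j$ and $\mathbf H$ be the ultraproducts of the sets $V^j$ and $\HH_t$, with their Loeb probability measures; see \cite{ElekSzegedy}. Up to null sets, the bounded measurable functions on these spaces are the ultralimits of uniformly bounded sequences, and their integrals are the ultralimits of the averages. In particular, structured sequences define bounded functions on $\mathbf X_j$, which we call structured kernels.

A \textbf{\textit{limit kernel}} of order $j$ is a function that lies in $L^r(\mathbf X_j)$ for every finite $r$. In all the multilinear averages below, each kernel is evaluated at a uniformly distributed point. By H\"older's inequality, these averages and the inequalities between them extend from bounded functions to limit kernels.

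For a subspace $D\subseteq\K^j$ define the \textbf{\textit{box norm}} by
\begin{align}
\|F\|_D^4&=\E_{x\in V^j,\,h\in X_D,\,k\in X_{D^\perp}}F(x)\overline{F(x+h)}\,\overline{F(x+k)}F(x+h+k)\label{eq:box}\\
&=\E_{h\in X_D}\sum_{\xi\in X_D}|W_F(h,\xi)|^2.\label{eq:boxW}
\end{align}
Two applications of Cauchy--Schwarz show that the average \eqref{eq:box}, formed with four different functions, is bounded by the product of their box norms. So $\|\cdot\|_D$ is a seminorm, and $\|F\|_D\le\|F\|_4$. It is unchanged by translating $F$ or multiplying it by a linear phase.

If $D$ is non-degenerate, then $\|F\|_D$ is the Schatten $4$-norm of $F$ as an integral kernel on $X_D\times X_{D^\perp}$. In that case $\|F\|_D\le\|F\|$, and $|\langle F,\phi\otimes\phi'\rangle|\le\|F\|_D\|\phi\|\|\phi'\|$.

If $D_0=D\cap D^\perp$ is non-zero, use the coordinates belonging to $D_0$ and put $\tilde F_{y',\eta}(z)=\E_{y''}F(y',y'',z)\omega^{\eta\cdot y''}$. The quotient $D/D_0$ is a non-degenerate subspace of $D_0^\perp/D_0$. Fourier expansion in $y''$ gives
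\begin{equation}\label{eq:degenerate}
\|F\|_D^4=\E_{y'}\sum_\eta\|\tilde F_{y',\eta}\|_{D/D_0}^4
\le\E_{y'}\sum_\eta\|\tilde F_{y',\eta}\|^4=\|F\|_{D_0}^4.
\end{equation}
The last equality also shows that $|\langle F,\phi\rangle|\le\|F\|_{D_0}\|\phi\|_\infty$ for $\phi$ of form (b).

\begin{defn}
A limit kernel $\psi$ of order $j\ge1$ is \textbf{\textit{primitive}} if $\|\psi\|_{U^3}=0$ and $\|\psi\|_D=0$ for all subspaces $D$ other than $0$ and $\K^j$.
\end{defn}

\begin{lem}\label{lem:inverse}
Suppose that a limit kernel $\psi$ is orthogonal to all structured kernels, and to all products $\phi\otimes\phi'$ of bounded kernels of positive order, over all orthogonal decompositions. Then $\psi$ is primitive.
\end{lem}

\begin{proof}
For each seminorm in the definition we give a class $\mathscr B$, consisting of functions of the stated kinds and closed under products and conjugation, such that the seminorm vanishes on all bounded functions orthogonal to $\mathscr B$.

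For $U^3$ take the quadratic phases, by Theorem \ref{thm:u3}. For non-degenerate $D$ take the products on $X_D\times X_{D^\perp}$; it suffices to fix $x$ in \eqref{eq:box}. For degenerate $D$ take the kernels of form (b) for $D_0$. Indeed, by \eqref{eq:degenerate} and Parseval's identity,
\[
\|F\|_D^4\le\|F\|_\infty^2\E_{y'}\max_\eta\|\tilde F_{y',\eta}\|^2=\|F\|_\infty^2\langle F,\phi\rangle,
\]
where $G(y')$ attains the maximum and $\phi_{y'}=\tilde F_{y',G(y')}$.

In each case the conditional expectation of $\psi$ on the $\sigma$-algebra generated by $\mathscr B$ is zero. Let bounded functions $F_m$ tend to $\psi$ in $L^8$. Then the functions $F_m-\E[F_m\mid\mathscr B]$ are bounded, are orthogonal to $\mathscr B$, and tend to $\psi$ in $L^8$. All the seminorms are continuous on $L^8$.
\end{proof}

\begin{lem}\label{lem:product}
Let $\Psi=\psi_1\otimes\dots\otimes\psi_s$ be a product of primitive kernels over a decomposition $E_1\perp\dots\perp E_s$. Then $\|\Psi\|_D=0$ unless $D$ is a sum of some of the $E_a$. Moreover, $\Psi$ is orthogonal to every structured kernel.
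\end{lem}

\begin{proof}
Write $\Psi=\psi_1\otimes\Phi$. Let $D_1,D_2$ be the projections of $D$ to $E_1,E_1^\perp$, and let $D_1',D_2'$ be its intersections with these spaces. Then $D$ identifies $D_1/D_1'$ with $D_2/D_2'$. For cosets $h,\xi\in X_{D_1}/X_{D_1'}$ put
\[
a_1(h,\xi)=\E_{h'\in h}\sum_{\xi'\in\xi}|W_{\psi_1}(h',\xi')|^2,
\]
and define $a_2$ in the same way from $\Phi$ and the corresponding cosets. We calculate first with kernels on finite spaces. By \eqref{eq:boxW},
\[
\|\Psi\|_D^4=\E_h\sum_\xi a_1a_2,\qquad
\E_h\sum_\xi a_1=\|\psi_1\|_{D_1}^4,\qquad
\E_h\sum_\xi a_2=\|\Phi\|_{D_2}^4.
\]
Each value of $a_1$ is an average of the form \eqref{eq:box} for $D_1'$, formed from translates of $\psi_1$ multiplied by linear phases. So $a_1\le\|\psi_1\|_{D_1'}^4$, and likewise $a_2\le\|\Phi\|_4^4$. It follows that
\[
\|\Psi\|_D\le\|\Phi\|_4\min\big(\|\psi_1\|_{D_1},\|\psi_1\|_{D_1'}\big).
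\]
If $D_1=E_1$ and $D_1'=0$, then $a_1=|W_{\psi_1}|^2$, and Cauchy--Schwarz gives $\|\Psi\|_D\le\|\Phi\|_4\|\psi_1\|_{U^3}$.

Both inequalities pass to limit kernels. For primitive $\psi_1$ they show that $\|\Psi\|_D=0$ unless $D\perp E_1$ or $D\supseteq E_1$. The same holds for every factor, which proves the first statement.

A non-zero totally isotropic space is not a sum of the $E_a$, so $\Psi$ is orthogonal to the kernels of form (b). For form (a), let $D$ be the subspace carrying the quadratic phase. If $D$ is not a sum of the $E_a$, use $\|\Psi\|_D=0$. Otherwise $D$ contains some $E_a$. Fixing the other variables bounds the inner product by a multiple of $\|\psi_a\|_{U^3}=0$.
\end{proof}

\begin{prop}\label{prop:decompose}
A limit kernel $\psi$ of order $j\ge1$ that is orthogonal to all structured kernels lies in the closed linear span, in $L^2$, of the products of primitive kernels.
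\end{prop}

\begin{proof}
We use induction on $j$. For each proper non-zero non-degenerate $D$, let $\Pi_D$ be conditional expectation onto the $\sigma$-algebra generated by the products on $X_D\times X_{D^\perp}$. Put $\Theta=\sum_D\Pi_D$. Let $\mathscr F$ be the closed span of the products of at least two primitive kernels.

The function $\Pi_D\psi$ lives on the ordinary product of two probability spaces, so it has a singular value decomposition $\sum_ls_l\,u_l\otimes u_l'$ with $s_l>0$. It lies in every $L^r$. So does $u_l$, which is obtained by integrating it against $\overline{u_l'}/s_l$. For structured $\phi$ we have
\[
s_l\langle u_l,\phi\rangle=\langle\psi,\phi\otimes u_l'\rangle=0,
\]
by approximating $u_l'$ with bounded functions. The same holds for $u_l'$. By induction, $\Pi_D\psi\in\mathscr F$, and hence $\Theta\psi\in\mathscr F$.

By Lemma \ref{lem:product}, $\Pi_D$ fixes a product of $s$ primitive kernels when $D$ is a sum of their subspaces, and annihilates it otherwise. So $\Theta$ multiplies that product by $2^s-2$. Define
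\[
\psi'=\prod_{s=2}^j\Big(1-\frac{\Theta}{2^s-2}\Big)\psi.
\]
This is a limit kernel, because conditional expectations preserve every $L^r$. The operator in the display annihilates $\mathscr F$, so $\Theta\psi'=0$. Since the $\Pi_D$ are orthogonal projections, every $\Pi_D\psi'$ is zero. Also $\psi-\psi'\in\mathscr F$, so $\psi'$ is orthogonal to the structured kernels by Lemma \ref{lem:product}. By Lemma \ref{lem:inverse}, $\psi'$ is primitive.
\end{proof}

\subsection{Moments of the Kernel Transform}

Let $\Psi_1,\dots,\Psi_n$ be uniformly bounded kernels of total order $m$, and let $\K^m=F_1\perp\dots\perp F_n$ be the corresponding decomposition. Averaging over $A$ gives
\[
\E_A\prod_aJ\Psi_a(A)=q^{-tm}\sum_{x}\prod_a\Psi_a(x_a),
\]
where the sum is over $x=(x_1|\cdots|x_n)\in V^m$ with $xx^\dag=0$ and every block of full column rank. By (F4), only row spaces $L=L^\perp$ contribute in the limit. For such $L$ and any sum $F$ of blocks,
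\begin{equation}\label{eq:projection}
\text{the projection of $L$ to $F$ is the orthogonal complement of $L\cap F$ in $F$.}
\end{equation}
So the rank conditions say that $L\cap F_a=0$ for all $a$. In the limit we obtain
\begin{equation}\label{eq:moments}
\E\prod_aJ\Psi_a=\sum_{\substack{L=L^\perp\\ L\cap F_a=0\ \forall a}}g_L,\qquad
g_L=\E_{x\in X_L}\prod_a\Psi_a(x_a).
\end{equation}

Choose $\iota\in\K$ with $\iota\bar\iota=-1$. Then $\overline{J\Psi}=J\Psi^\circ$, where $\Psi^\circ(x)=\overline{\Psi(\iota x)}$, and this operation preserves primitivity. Equation \eqref{eq:moments} and H\"older's inequality give $\|J\Psi\|_{2r}=O(\|\Psi\|_{2r})$ in the limit, for each $r$. Thus $J$ extends to a map from limit kernels to random variables on $\mathbf H$ with all moments finite. The identity \eqref{eq:moments} and the norm bound in \eqref{eq:Jnorm} remain valid.

\begin{prop}\label{prop:gauss}
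The real and imaginary parts of the variables $J\psi$, for primitive $\psi$ of all orders, are centred and jointly Gaussian. For primitive $\psi_1,\dots,\psi_s$,
\begin{equation}\label{eq:wick}
J(\psi_1\otimes\dots\otimes\psi_s)={:}J\psi_1\cdots J\psi_s{:}.
\end{equation}
\end{prop}

\begin{proof}
In \eqref{eq:moments}, let each $\Psi_a$ be a product of primitive kernels. Denote all the factors by $\psi_1,\psi_2,\dots$ and their subspaces by $E_1,E_2,\dots$. Suppose that $g_L\ne0$. We claim that $L$ is a direct sum of graphs of isomorphisms $E_a\to E_l$, taken over a pairing of the factors.

Choose a minimal set $S$ of indices that supports a non-zero vector of $L$. Then $|S|\ge2$. Fix $l\in S$, let $F=\sum_{a\in S\setminus\{l\}}E_a$, and let $\Psi$ be the product of the factors on $F$. By minimality $L\cap F=0$, so $L$ projects onto $F$. Put
\[
L'=L\cap(F+E_l),\qquad L''=L\cap E_l^\perp,
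\]
and let $D\ne0$ be the projection of $L'$ to $F$. By \eqref{eq:projection}, applied to $F+E_l$, the projection of $L''$ to $F$ is the orthogonal complement of $D$ in $F$.

Let $\Phi$ be the product of the factors outside $S$. It is invariant under $X_{L'}$, and $\psi_l$ is invariant under $X_{L''}$. Hence
\[
g_L=\E_{x\in X_L,\,h\in X_{L'},\,k\in X_{L''}}\Psi(x+h+k)\,\psi_l(x+h)\,\Phi(x+k).
\]
Apply Cauchy--Schwarz in $h$ and in $k$, and then H\"older's inequality in $x$. This gives
\[
|g_L|\le\|\Psi\|_D\,\|\psi_l\|_4\,\|\Phi\|_{L^4(X_L)}.
\]
By Lemma \ref{lem:product}, $D$ contains some $E_a$. Then $L$ has a non-zero vector supported on $\{a,l\}$, so $S=\{a,l\}$. Exchanging $a$ and $l$, we see that $L'$ projects onto both $E_a$ and $E_l$. It meets neither, so it is the graph of an isomorphism. In particular $L'$ is its own orthogonal complement in $E_a+E_l$, and so it splits off from $L$. Repeating the argument on the other summand proves the claim.

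For a fixed pairing, $g_L$ factors over the pairs. Summing over the possible graphs for a pair $\{a,l\}$ gives $\E[J\psi_a\,J\psi_l]$, by \eqref{eq:moments} with two kernels. The condition on $L$ in \eqref{eq:moments} excludes exactly the pairings with a pair inside one $\Psi_a$. Thus \eqref{eq:moments} is the diagram formula.

Taking each $\Psi_a$ to be primitive proves the first statement. The diagram formula then shows that the two sides of \eqref{eq:wick} have the same norm, and the same inner product with every polynomial in $J\psi_1,\dots,J\psi_s$. The right side is such a polynomial, so the two sides are equal.
\end{proof}

\section{The Density of Hermitian Codes of Even Distance}\label{sec:main}

\subsection{Codes of Minimum Distance Two}

\begin{thm}\label{thm:main}
For every fixed prime power $q$, we have $\alpha_t\to0$ as $t\to\infty$. That is, for every $\delta>0$ and all $t\ge t_0(q,\delta)$, every subset of $\HH_t$ of density at least $\delta$ contains two matrices whose difference has rank one.
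\end{thm}

\begin{proof}
Suppose not. Then $\mathcal E_*>0$, and an extremal sequence of $2$-codes $\CC$ has density bounded away from zero. We may assume that the densities tend to some $\alpha>0$ and that $t$ has constant parity. Translate the codes as in Proposition \ref{prop:bounded}.

For $j\ge1$ let $\boldsymbol\psi_{j,m}$ be the ultralimit of $\psi_{j,m}$. For $r\ge2$, interpolation between the $L^2$ and $L^\infty$ bounds gives
\[
\|\boldsymbol\psi_{j,m+1}-\boldsymbol\psi_{j,m}\|_r\le2C_j^{m+1}q^{-m^2/r},
\]
where we take $C_j\ge1$. This is summable in $m$. So $\boldsymbol\psi_{j,m}$ converges in every $L^r$ to a limit kernel $\boldsymbol\psi_j$. By Proposition \ref{prop:orth}, $\boldsymbol\psi_j$ is orthogonal to every structured kernel.

Propositions \ref{prop:decompose} and \ref{prop:gauss}, together with \eqref{eq:Jnorm}, show that $J\boldsymbol\psi_j$ is an $L^2$ limit of polynomials of degree at most $j$ in one jointly Gaussian family. It has mean zero, and its norm is at most $1$ by \eqref{eq:Jnorm} and \eqref{eq:kernel}. Define
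\[
g=\alpha+\sum_{j\ge1}(-1)^{tj}b^{-j}J\boldsymbol\psi_j.
\]
By Lemma \ref{lem:zeroone}, $g$ vanishes with probability $0$ or $1$. Its mean is $\alpha>0$, so $g\ne0$ almost everywhere on $\mathbf H$.

Now let $S=\{-B^{-1}:B\in\CC\text{ invertible}\}$, which has density bounded away from zero. Since $\CC$ is a $2$-code, $Tf=1/M$ on $\CC$. By \eqref{eq:T}, \eqref{eq:inversion} and \eqref{eq:kernel}, for every $n$ we have
\[
\Big\|\mathbf 1_S\Big(\E f+\sum_{j=1}^n(-1)^{tj}b^{-j}I\psi_j\Big)\Big\|\le q^{-n}+\frac1M.
\]
Use Proposition \ref{prop:bounded} and \eqref{eq:Jnorm} to replace $I\psi_j$ by $J\psi_{j,m}$. Take the ultralimit in $t$, then let $m\to\infty$, and then let $n\to\infty$. We find that $g=0$ almost everywhere on the ultraproduct of the sets $S$. That set has positive measure, which is a contradiction.
\end{proof}

\subsection{Larger Distances and Other Consequences}

The \textbf{\textit{packing density}} of a $d$-code is the proportion of $\HH_t$ covered by the balls of radius $e=\lfloor(d-1)/2\rfloor$ about its words. For fixed $q$ and $e$, the size of such a ball has order $q^{2te}$.

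\begin{thm}\label{thm:even}
Fix a prime power $q$ and an even integer $d\ge2$. Then $A_q(t,d)=o(q^{t(t-d+2)})$ as $t\to\infty$. Equivalently, the largest packing density of a $d$-code in $\HH_t$ tends to zero.
\end{thm}

\begin{proof}
Write $d=2e+2$. Deleting the last $e$ rows and columns lowers the rank of a matrix by at most $2e$. It therefore maps a $d$-code injectively to a $2$-code in $\HH_{t-e}$. Hence
\[
A_q(t,d)\le\alpha_{t-e}\,q^{(t-e)^2}=\alpha_{t-e}\,q^{e^2}q^{t(t-d+2)},
\]
and Theorem \ref{thm:main} applies.
\end{proof}

For odd $d=2e+1$, Schmidt's codes have size $q^{t(t-2e)}$. So, for fixed $q$ and $d$, codes of arbitrarily large order with packing density bounded away from zero exist if and only if $d$ is odd.

Theorem \ref{thm:main} also constrains the distance distribution of every dense set.

\begin{cor}
For every $q$ and $\delta>0$ there is $c>0$ such that the following holds for all large $t$. If $\CC\subseteq\HH_t$ has density at least $\delta$, then at least a proportion $c$ of all pairs of matrices at rank distance one lie in $\CC$.
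\end{cor}

\begin{proof}
Choose $k$ with $\alpha_k<\delta/2$, and let $t\ge k$. The set $\CC$ has density at least $\delta/2$ on the slices of at least a proportion $\delta/2$ of all $k$-pairs. Each such slice contains two members of $\CC$ at distance one. A uniform pair at distance one in a uniform slice is a uniform pair at distance one in $\HH_t$. So $c=\delta q^{-2k^2}/2$ suffices.
\end{proof}

\begin{cor}
For fixed $q$, a set of generators of the Hermitian polar space $H(2t-1,q^2)$, no two of which meet in codimension one, contains a proportion $o(1)$ of all generators as $t\to\infty$.
\end{cor}

\begin{proof}
The generators disjoint from a given one can be identified with $\HH_t$ so that meeting in codimension one corresponds to rank distance one \cite[Section 9.5]{BCN}. The set has density at most $\alpha_t$ in each such copy of $\HH_t$, and every generator lies in the same number of copies.
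\end{proof}

\end{document}
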